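\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\nind}{\not\!\perp\!\!\!\perp}
\newtheoremstyle{note}{8pt}{8pt}{}{}{\bfseries}{:}{.5em}{}
\theoremstyle{note}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of IV identification of the causal hazard ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazard ratios from observational studies can be distorted by confounders that were never recorded. Wang, Tchetgen Tchetgen, Martinussen and Vansteelandt showed that, under a no-interaction assumption on the treatment model, a binary instrument identifies the log causal hazard ratio $\psi$ as the unique root of a weighted Cox score. We give a short, self-contained proof of their theorem. We split the score by treatment arm and find that, at any trial value $\tau$, the mean of the treated part is exactly $e^{\psi-\tau}$ times the mean of the untreated part. This one identity shows that $\psi$ is a root, excludes every other root, and gives $\psi$ explicitly. The proof uses no derivative of the score, no martingale or concavity argument, and no earlier identification result. We also recover their closed-form representation, and show that a nondegeneracy condition left implicit in their theorem is necessary for identification.
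\end{abstract}

{\small\textbf{\textit{Keywords---}} Causal inference; Cox model; Identification; Instrumental variable; Marginal structural model}

\section{Introduction}

The effect of a treatment on a censored failure time is most often reported as a hazard ratio \citep{cox1972}. In the marginal structural Cox model \citep{hernan2000}, this ratio compares the whole population under treatment with the same population under control. If treatment and survival have unmeasured common causes, adjustment for recorded covariates does not in general recover it.

An instrumental variable can. \citet[Theorem 1]{wang2023} consider a binary treatment and a binary instrument whose additive association with the treatment is not modified by the unmeasured confounders. They weight the Cox score by a signed function of the instrument, the covariates and the treatment, and prove that the log causal hazard ratio is the only root of the resulting population equation.

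In this paper, we prove their theorem from a single identity. The score is a contribution from treated failures minus a contribution from untreated failures. In the mean, the two contributions carry the same product of at-risk probabilities, so their ratio is $e^{\psi-\tau}$, where $\psi$ is the true parameter and $\tau$ is the argument of the score. They therefore cancel exactly when $\tau=\psi$. The complete proof is Section \ref{sec:proof1}. It covers every weight allowed in the original theorem and imposes no further smoothness, moment or follow-up conditions.

Earlier arguments treat unbiasedness and uniqueness as separate problems. \citet{wang2023} derive a family of weighting identities through a chain of conditional expectations, evaluate the four moments that appear in the score, and check that $\psi$ is a root. They then differentiate under the integral sign and determine the sign of the derivative. \citet[Lemma 2]{tchetgen2018} prove a change of measure for time-varying treatments; see also \citet{cui2023} and \citet{michael2024}. The 2018 report then relies on the known unbiasedness of the Cox score for an exogenous treatment, and assumes that the derivative is invertible. The usual way to complete that route is through the martingale and concavity theory of \citet{andersen1982}. \citet[Section 3.1]{rejoinder} give a brief argument for identifying the potential outcome distributions, but it concerns uncensored data, invokes the theorem of \citet{wang2018}, and does not address the score. Our argument needs no general theory of the Cox model and has no separate uniqueness step.

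The ingredients are not new. The weight is due to \citet{wang2018}, and the device of isolating one potential outcome with a treatment indicator is familiar from \citet{abadie2002}. That a valid weight has a conditional mean free of the confounders underlies the partial converse in \citet{michael2024} and the characterization of additive instruments in \citet{chen2026}. Writing a two-sample score as a weighted difference of hazards is standard for log-rank statistics \citep{fleming1991}, and ratios of weighted hazard integrals are the estimators of \citet{begun1983} and \citet{andersen1983}. Our contribution is to combine these ideas into a direct proof, and to determine exactly when the theorem degenerates.

\section{Background}

\subsection{Framework and notation}

We keep the notation of \citet{wang2023}. The treatment $D$ and the instrument $Z$ take values in $\{0,1\}$. The covariates $X$ are measured and the covariates $U$ are not. For $d=0,1$, let $T(d)$ and $C(d)$ be the potential failure and censoring times, and put $Y(d)=\min\{T(d),C(d)\}$. Under consistency, the data are $(X,Z,D,Y,\Delta)$, where $Y=Y(D)$ and $\Delta=I\{T(D)\le C(D)\}$. We write $N(y)=I(Y\le y,\Delta=1)$, so that $\int g(y)\,dN(y)=\Delta g(Y)$. All integrals are over $[0,\infty)$.

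Let $S_d^T(y)=P\{T(d)\ge y\}$, and define $S_d^C$ and $S_d^Y$ in the same way. The failure time $T(d)$ is continuous, with hazard $\lambda_d^T$ and density $\lambda_d^TS_d^T$. The marginal structural Cox model states that
\begin{equation}\label{eq:model}
\lambda_d^T(y)=\lambda_0^T(y)e^{\psi d}.
\end{equation}
Throughout, $\psi$ is the true log causal hazard ratio and $\tau$ is an arbitrary real number. The instrumental variable model consists of four assumptions.

\begin{assumption}[Independence]\label{a:ind}
$Z\ind U\mid X$.
\end{assumption}
\begin{assumption}[Instrumental relevance]\label{a:rel}
$Z\nind D\mid X=x$ at every $x$ in the support of $X$.
\end{assumption}
\begin{assumption}[Sufficiency of $U$]\label{a:suff}
$(T(d),C(d))\ind(D,Z)\mid(X,U)$ for $d=0,1$.
\end{assumption}
\begin{assumption}[Independent censoring]\label{a:cens}
$C(d)\ind T(d)$ for $d=0,1$.
\end{assumption}

Two hazards can be compared only if failures can occur while both arms are under observation, that is, if
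\begin{equation}\label{eq:nondeg}
\int S_0^Y(y)S_1^Y(y)\lambda_0^T(y)\,dy>0.
\end{equation}
\citet{wang2023} do not list \eqref{eq:nondeg}, but use it when they conclude that the derivative of the score is nonzero. Stating it loses no generality: by Proposition \ref{prop:nec} below, the conclusion of their theorem is false whenever \eqref{eq:nondeg} fails.

\subsection{Instrumental variable weights}

Let $f(z\mid X)=P(Z=z\mid X)$ and $\delta^D(X)=E(D\mid Z=1,X)-E(D\mid Z=0,X)$. For an uncensored outcome, \citet{wang2018} express the average treatment effect as a mean of the outcome weighted by
\[
\omega_0=\frac{2Z-1}{f(Z\mid X)\,\delta^D(X)}.
\]
We use their weight but not their result. As $Z$ and $D$ are binary, Assumption \ref{a:rel} says that $0<f(1\mid X)<1$ and $\delta^D(X)\ne0$. Hence $\omega_0$ is well defined, and is bounded given $X$.

As in the calculations of \citet{wang2023}, weighted expectations are taken first given $X$ and then over $X$. The proof shows that the inner expectations are bounded, so no moment condition is required. If $E|1/\delta^D(X)|<\infty$, these are ordinary expectations.

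\section{Identification of the causal hazard ratio}

\subsection{The weighted score and its root}

The remaining assumption restricts only the treatment model.

\begin{assumption}[No additive $U$--$Z$ interaction]\label{a:noint}
\[
E(D\mid Z=1,X,U)-E(D\mid Z=0,X,U)=\delta^D(X).
\]
\end{assumption}

Fix a function $h$ with $h(1)h(0)<0$ and let $\omega=h(D)\omega_0$. The weighted Cox score is
\begin{equation}\label{eq:score}
H(\tau)=\int\omega\,\{D-p_\tau(y)\}\,dN(y),
\qquad
p_\tau(y)=\frac{E\{De^{\tau D}I(Y\ge y)\,\omega\}}{E\{e^{\tau D}I(Y\ge y)\,\omega\}},
\end{equation}
where $0/0$ is read as $0$.

\begin{remark}
The theorem of \citet{wang2023} concerns the population version of their estimating equation, in which the risk-set averages are expectations. This is \eqref{eq:score}. It is the quantity evaluated in their proof, and the one displayed in the first arXiv version of their paper.
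\end{remark}

It is tempting to expand \eqref{eq:score} into its two terms, $D$ and $p_\tau$. We instead split it according to the arm in which the failure occurs:
\begin{equation}\label{eq:split}
H(\tau)=H_1(\tau)-H_0(\tau),\qquad
H_1(\tau)=\omega D\Delta\{1-p_\tau(Y)\},\qquad
H_0(\tau)=\omega(1-D)\Delta\,p_\tau(Y).
\end{equation}
After weighting, failures in each arm occur at a rate proportional to that arm's at-risk probability. Each is multiplied in \eqref{eq:split} by the other arm's share of the risk set. Both parts thus contain the same product of at-risk probabilities, which suggests the following form of the theorem.

\begin{theorem}\label{thm:main}
Suppose that model \eqref{eq:model}, Assumptions \ref{a:ind}--\ref{a:noint} and condition \eqref{eq:nondeg} hold. For every $h$ with $h(1)h(0)<0$ and every real $\tau$,
\begin{equation}\label{eq:main}
E\{H_1(\tau)\}=e^{\psi-\tau}E\{H_0(\tau)\},\qquad 0<|E\{H_0(\tau)\}|<\infty.
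\end{equation}
Consequently $\psi$ is the unique solution of $E\{H(\tau)\}=0$, and the causal hazard ratio is identifiable.
\end{theorem}

The last sentence is Theorem 1 of \citet{wang2023}. The next result shows that we have covered every case in which it is true.

\begin{proposition}\label{prop:nec}
Suppose that model \eqref{eq:model} and Assumptions \ref{a:ind}--\ref{a:noint} hold but \eqref{eq:nondeg} fails. Then $E\{H(\tau)\}=0$ for all $\tau$. Moreover, every real value of the log causal hazard ratio is compatible with these assumptions and the distribution of the observed data.
\end{proposition}

\subsection{Closed-form representations}

Identity \eqref{eq:main} already gives $\psi$ without solving an equation: for any $\tau$,
\[
\psi=\tau+\log\frac{E\{H_1(\tau)\}}{E\{H_0(\tau)\}}.
\]
The closed form of \citet[Theorem 2]{wang2023} rests on the same cancellation. It multiplies each failure by the other arm's at-risk probability, rather than by that arm's share of the risk set.

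\begin{theorem}\label{thm:closed}
Let $m(1)\ne m(0)$, $\gamma_1(y)=E\{I(Y\ge y)\omega_0\}$ and $\gamma_2^m(y)=E\{m(D)I(Y\ge y)\omega_0\}$. Under the conditions of Theorem \ref{thm:main},
\begin{equation}\label{eq:closed}
e^\psi=\frac{E\int(-D)\,\omega_0\{m(1)\gamma_1(y)-\gamma_2^m(y)\}\,dN(y)}
{E\int(1-D)\,\omega_0\{m(0)\gamma_1(y)-\gamma_2^m(y)\}\,dN(y)}.
\end{equation}
\end{theorem}

\section{Discussion}

The proof gives each hypothesis one role. The instrumental variable and no-interaction assumptions turn the weight into a constant within each arm. The condition $h(1)h(0)<0$ gives the two constants the same sign. Independent censoring makes the failure rate equal to the at-risk probability times the hazard. Model \eqref{eq:model} enters only in the last display, where it makes the two parts of the score proportional.

Our results concern the population equation. The individual weights have both signs, so the argument does not show that the sample equation has a unique root. For estimation and large-sample theory we refer to \citet{wang2023} and \citet{baer2023}. The split \eqref{eq:split} also depends on there being two arms, and does not replace the more general arguments needed for time-varying treatments.

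\clearpage
\begin{center}
{\large\bf Supplementary Material for\\[2pt]
``A short proof of IV identification of the causal hazard ratio''}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

Put $c_d=(2d-1)h(d)$ and $R_d=c_dS_d^Y$. Since $h(1)h(0)<0$, the constants $c_0$ and $c_1$ are nonzero and have the same sign. We have
\begin{equation}\label{eq:const}
E\{\omega I(D=d)\mid X,U,T(d),C(d)\}
=h(d)\,\frac{P(D=d\mid Z=1,X,U)-P(D=d\mid Z=0,X,U)}{\delta^D(X)}=c_d.
\end{equation}
For the first equality, Assumption \ref{a:suff} removes $(T(d),C(d))$ from the conditioning, and by Assumption \ref{a:ind} the probability $P(Z=z\mid X,U)$ cancels the factor $f(z\mid X)$ in $\omega$. The second is Assumption \ref{a:noint}.

On $\{D=d\}$, the pair $(Y,\Delta)$ is a function of $(T(d),C(d))$. So \eqref{eq:const} gives, for bounded measurable $g$,
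\begin{align}
E\{\omega I(D=d)I(Y\ge y)\}&=c_dP\{Y(d)\ge y\}=R_d(y),\label{eq:risk}\\
E\{\omega I(D=d)\Delta g(Y)\}&=c_dE\bigl[g\{T(d)\}I\{T(d)\le C(d)\}\bigr]=\int gR_d\lambda_d^T\,dy.\label{eq:fail}
\end{align}
The last equality integrates against the density $\lambda_d^TS_d^T$ and uses Assumption \ref{a:cens}, under which $S_d^TS_d^C=S_d^Y$.

By \eqref{eq:risk}, $p_\tau=e^\tau R_1/(R_0+e^\tau R_1)$. Hence $0\le p_\tau\le1$ and $(1-p_\tau)R_1=e^{-\tau}p_\tau R_0$, including where $R_0=R_1=0$. Now \eqref{eq:fail} and \eqref{eq:model} give
\begin{equation}\label{eq:ratio}
E\{H_1(\tau)\}=\int(1-p_\tau)R_1\lambda_1^T\,dy
=e^{\psi-\tau}\int p_\tau R_0\lambda_0^T\,dy
=e^{\psi-\tau}E\{H_0(\tau)\}.
\end{equation}
The last integral is at most $|c_0|$ in absolute value, by \eqref{eq:fail}. Its integrand has constant sign and is nonzero exactly where $S_0^YS_1^Y\lambda_0^T>0$, so the integral is nonzero by \eqref{eq:nondeg}. This proves \eqref{eq:main}.

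Thus $E\{H(\tau)\}=(e^{\psi-\tau}-1)E\{H_0(\tau)\}$ vanishes if and only if $\tau=\psi$. The left side is determined by the distribution of the observed data, and therefore so is $\psi$. \qed

\section{Proof of Theorem \ref{thm:closed}}

Take $h(d)=2d-1$, so that $-D\omega_0=-\omega I(D=1)$ and $(1-D)\omega_0=-\omega I(D=0)$. By \eqref{eq:risk},
\[
m(d)\gamma_1(y)-\gamma_2^m(y)=E[\{m(d)-m(D)\}I(Y\ge y)\omega_0]=\{m(0)-m(1)\}R_{1-d}(y).
\]
By \eqref{eq:fail}, the numerator and denominator of \eqref{eq:closed} are then $\{m(1)-m(0)\}\int R_0R_1\lambda_d^T\,dy$ with $d=1$ and $d=0$, respectively. The denominator is finite, and is nonzero by \eqref{eq:nondeg}. The ratio is $e^\psi$ by \eqref{eq:model}. \qed

\section{Proof of Proposition \ref{prop:nec}}

Identity \eqref{eq:ratio} was derived without \eqref{eq:nondeg}. When \eqref{eq:nondeg} fails its integrals vanish, so $E\{H(\tau)\}=0$ for all $\tau$.

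For the second claim, let $t_j=\sup\{y:S_j^C(y)>0\}$ for $j=0,1$, and choose $d$ so that $t_d=\min(t_0,t_1)$. Both $S_0^C$ and $S_1^C$ are positive on $[0,t_d)$, and $S_1^T=(S_0^T)^{\exp(\psi)}$ is positive wherever $S_0^T$ is. The failure of \eqref{eq:nondeg} therefore forces the density $\lambda_0^TS_0^T$ to vanish almost everywhere on $[0,t_d)$. It follows that $t_d<\infty$ and $S_0^T(t_d)=S_1^T(t_d)=1$.

Given any real $\psi'$, replace $T(d)$ by a variable $T'$ that is independent of all the other variables and has survival function $(S_{1-d}^T)^{\exp\{(2d-1)\psi'\}}$. Assumptions \ref{a:ind}--\ref{a:noint} still hold, and \eqref{eq:model} now holds with parameter $\psi'$. Almost surely, both $T(d)$ and $T'$ exceed $t_d$, while $C(d)\le t_d$. Every subject in arm $d$ is thus censored at $C(d)$ both before and after the replacement, and the observed data are unchanged. \qed

\end{document}
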